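\documentclass[reqno]{amsart}
\usepackage{mathtools,amssymb}

\def\R{{\mathbb R}}
\def\ux{{\underline{x}}}
\def\uy{{\underline{y}}}
\def\uZ{{\underline{\theta}}}
\def\cC{{\mathcal C}}
\def\cL{{\mathcal L}}
\def\cP{{\mathcal P}}
\def\rank{{\rm rank}}
\def\ran{{\rm range}}
\def\Pen{{\rm Pen}}
\def\1{{\bf 1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Geometrically adapted gradient descent via right inverses]
{A short proof of uniform exponential $\cL^2$ minimization for geometrically
adapted gradient descent in Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the geometrically adapted gradient flow for overparametrized Deep
Learning (DL) networks. A theorem of T. Chen states that, as long as the
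Jacobian $D$ of the outputs has full rank, the outputs follow the Euclidean
gradient flow and the $\cL^2$ cost decays at a uniform exponential rate. We
prove this theorem from the chain rule and the single identity $DR=\1$, where
$RR^T$ is the preconditioner of the flow. The proof does not evaluate the
preconditioner, and it uses no pseudoinverse calculus, projectors, singular
values, or convexity. It applies without change to every right inverse $R$
of $D$.
\\ \\
MSC classes: 68T07, 15A09
\end{abstract}

\maketitle

\section{Introduction and Main Results}

When a Deep Learning (DL) network is trained by the standard gradient flow, the
speed at which its outputs approach their targets depends on the Neural Tangent
Kernel, \cite{jacgabhon}, whose eigenvalues may be very small. In \cite{che},
Chen removes this dependence with a preconditioner built from the Penrose
inverse of the Jacobian $D$ of the outputs. His main result,
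\cite[Theorem 2.1]{che}, gives an exact exponential law for the $\cL^2$ cost
along every orbit on which $D$ has full row rank.

Our goal is to simplify the proof of that result. The preconditioner is given in
the factored form $RR^T$, with $DR=\1$. On passing to the output layer, the
chain rule supplies a factor $D$ on its left and a factor $D^T$ on its right,
and
\begin{equation}\label{eq-key}
  D\,(RR^T)\,D^T=(DR)(DR)^T=\1\,.
\end{equation}
Hence there is no need to compute $RR^T$, or to recognize it as a generalized
inverse of $D^TD$. In Theorem \ref{thm-main}, we obtain all the conclusions of
\cite[Theorem 2.1]{che} in this way. In Section \ref{sec-compare}, we identify
the steps of the earlier proofs that drop out. Those proofs are already short,
so the saving is modest in length; it consists in removing all of their linear
algebra except the rule for transposing a product. In Section
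\ref{sec-rankloss}, we note that the same line also gives the output dynamics
under rank loss and for underparametrized networks.

The flow is a form of natural gradient descent, \cite{ama}, or of the
Gauss--Newton method; for overparametrized networks, see
\cite{berlenhen,zhamargro}. The exponential law for the residual is classical
for the continuous Newton method, see Branin \cite{bra} and, for underdetermined
systems, Tanabe \cite{tan}. The observation that other right inverses can
replace the Penrose inverse in a Gauss--Newton update is used by Buffelli et
al.\ \cite{buf}, and van Oostrum, M\"uller and Ay \cite{oosmulay} allow any
generalized inverse of $D^TD$. The requirement that a preconditioner $A$ make
$DAD^T$ a multiple of $\1$ is the isotropic condition of Karakida and Osawa
\cite{karosa}. The computations closest to ours are those in \cite{che} and in
the work of Chen and Mu\~noz Ewald \cite{cheewa}. The contribution of this note
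is the shorter derivation; we claim no novelty for the conclusions or for the
ideas just listed. None of the cited results is used in our proofs.

\subsection{Definition of the mathematical model}

We use the notation of \cite{che}. A network with weights and biases
$\uZ\in\R^K$ maps each of $N$ fixed training inputs to a vector in $\R^Q$.
Stacking these vectors gives $\ux[\uZ]\in\R^{QN}$, and stacking their targets
gives $\uy_\omega\in\R^{QN}$. The only property of the network that we need is
that $\ux:\R^K\to\R^{QN}$ is differentiable. This holds for the networks in
\cite{che}, whose activation functions are $C^1$. We write
$D[\uZ]\in\R^{QN\times K}$ for the Jacobian of $\ux$, and $\1$ for the identity
matrix on $\R^{QN}$. Norms and gradients are Euclidean, and $\R_+=[0,\infty)$.

The $\cL^2$ cost and its gradient are
\begin{equation}\label{eq-cost}
  \cC[\ux]=\frac1{2N}|\ux-\uy_\omega|^2\,,\qquad
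  \nabla_{\ux}\cC[\ux]=\frac1N(\ux-\uy_\omega)\,.
\end{equation}
For a differentiable curve $\uZ(s)$, we set $\ux(s):=\ux[\uZ(s)]$. The chain
rule reads
\begin{equation}\label{eq-chain}
  \partial_s\ux(s)=D[\uZ(s)]\,\partial_s\uZ(s)\,,\qquad
  \nabla_{\uZ}\cC[\ux[\uZ]]=D^T[\uZ]\,\nabla_{\ux}\cC[\ux[\uZ]]\,.
\end{equation}

\subsection{The geometrically adapted gradient flow}
\label{ssec-flow}

Given matrices $R[\uZ]\in\R^{K\times QN}$, defined for $\uZ$ in a set
$U\subseteq\R^K$, we consider the flow
\begin{equation}\label{eq-flow}
  \partial_s\uZ(s)=-R[\uZ(s)]\,R^T[\uZ(s)]\,\nabla_{\uZ}\cC[\ux[\uZ(s)]]\,,
  \qquad \uZ(0)=\uZ_0\in U\,.
\end{equation}
In \cite[Theorem 2.1]{che}, it is assumed that $K\geq QN$ and $\rank(D)=QN$ on
$U$, and $R$ is the Penrose inverse
\begin{equation}\label{eq-Pen}
  \Pen[D]:=D^T(DD^T)^{-1}\,.
\end{equation}
This is well defined because $v^TDD^Tv=|D^Tv|^2>0$ for $v\neq0$, and
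$D\,\Pen[D]=\1$ holds by its definition.

\section{Uniform exponential convergence for overparametrized DL}
\label{sec-main}

The choice $R=\Pen[D]$ in the following statement gives
\cite[Theorem 2.1]{che}.

\begin{theorem}\label{thm-main}
Assume that $DR=\1$ on $U\subseteq\R^K$; for instance, that $\rank(D)=QN$ on
$U$ and $R=\Pen[D]$. Let $\uZ(s)\in U$, $s\in\R_+$, solve \eqref{eq-flow}. Then
the following hold.
\begin{enumerate}
\item[(i)] The outputs follow the Euclidean gradient flow,
\begin{equation}\label{eq-output}
  \partial_s\ux(s)=-\nabla_{\ux}\cC[\ux(s)]\,,\qquad \ux(0)=\ux[\uZ_0]\,.
\end{equation}
\item[(ii)] For all $s\in\R_+$,
\begin{equation}\label{eq-rates}
  \ux(s)-\uy_\omega=e^{-\frac sN}(\ux(0)-\uy_\omega)\,,\qquad
  \cC[\ux(s)]=e^{-\frac{2s}N}\cC[\ux(0)]\,.
\end{equation}
Thus $\ux(s)\to\uy_\omega$, and the cost tends to its global minimum $0$, at
rates independent of $\uZ_0$.
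\item[(iii)] If $\uZ_*=\lim_{s\to\infty}\uZ(s)$ exists in $\R^K$, then it is a
global minimizer, with
\begin{equation}\label{eq-limit}
  \nabla_{\ux}\cC[\ux[\uZ_*]]=\frac1N(\ux[\uZ_*]-\uy_\omega)=0\,,\qquad
  \cC[\ux[\uZ_*]]=0\,.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq-chain}, \eqref{eq-flow}, and $DR=\1$,
\begin{equation}\label{eq-proof}
  \partial_s\ux=-(DR)(DR)^T\,\nabla_{\ux}\cC
  =-\nabla_{\ux}\cC=-\frac1N(\ux-\uy_\omega)
\end{equation}
along the orbit. This is (i). It shows that $e^{s/N}(\ux(s)-\uy_\omega)$ has
derivative zero, which gives the first identity in (ii); the second follows by
taking squared norms. If $\uZ(s)\to\uZ_*$, then
$\ux[\uZ_*]=\lim_{s\to\infty}\ux(s)=\uy_\omega$ by continuity, and (iii)
follows from \eqref{eq-cost}.
\end{proof}

\begin{remark}
As in \cite{che}, the existence of the orbit in $U$ for all $s\in\R_+$ is a
hypothesis. Since $U$ may be taken to be the orbit itself, the rank condition is
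needed only along the orbit. It may fail at $\uZ_*$.

The statement in \cite{che} also recalls that $P:=\Pen[D]D$ is the
orthoprojector onto $\ran(D^T)$. We did not use this fact. It holds because
$PD^T=D^T$ by \eqref{eq-Pen}, while $P$ vanishes on $\ker(D)=\ran(D^T)^\perp$.
\end{remark}

\section{Comparison with earlier proofs}
\label{sec-compare}

\subsection{The steps that drop out}

The earlier derivations known to us share with ours the chain rule and the
solution of a linear equation. They differ in the treatment of the
preconditioner. We write $B^+$ for the Moore--Penrose inverse of a matrix $B$ of
arbitrary rank.

The proof in \cite{che} starts from the evaluation
\begin{equation}\label{eq-expand}
  RR^T=D^T(DD^T)^{-2}D\,,
\end{equation}
which uses \eqref{eq-Pen} and the symmetry of $(DD^T)^{-1}$. It then cancels the
two inverse factors one after the other. For the asymptotics, it refers to a
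separately solved comparison system and to the convexity of $\cC$. The same
expression \eqref{eq-expand} is the starting point in \cite{zhamargro}, in
discrete time.

In \cite{cheewa,bonbrucip,mck}, the preconditioner is written as $(D^TD)^+$, and
$D(D^TD)^+D^T$ is identified as the orthoprojector onto $\ran(D)$, which equals
$\1$ at full rank. This is done with three pseudoinverse identities in
\cite{cheewa}, and with the singular value decomposition in \cite{bonbrucip}.
To apply it to \eqref{eq-flow}, one also needs $RR^T=(D^TD)^+$. In
\cite{karosa}, one passes instead to the limit $\rho\to0$ in
$(D^TD+\rho)^{-1}D^T=D^T(DD^T+\rho)^{-1}$.

The projection theorem in \cite{oosmulay} applies to any preconditioner $A$ with
$GAG=G$, where $G=D^TD$. For $A=RR^T$ and $D$ of full row rank, that hypothesis
is equivalent to \eqref{eq-key}. Once it has been checked, \eqref{eq-output} is
already proved, and the projection theorem is not needed. Finally, arguments
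for the continuous Newton method start from
$\partial_s\uZ=-R\,\nabla_{\ux}\cC$, so that \eqref{eq-flow} must first be
brought to that form.

The proof of Theorem \ref{thm-main} has none of these intermediate steps. In
particular, it does not use \eqref{eq-expand} or $RR^T=(D^TD)^+$ implicitly,
because for $K>QN$ both can fail under its hypotheses. Indeed, $DR=\1$ implies
\begin{equation}\label{eq-RRD}
  RR^TD^T=R(DR)^T=R\,,
\end{equation}
so multiplying either formula by $D^T$ from the right forces $R=\Pen[D]$. On
the other hand, the right inverses of $D$ form an affine space of dimension
$QN(K-QN)$.

\subsection{Necessity of the right inverse condition}

The one algebraic input that remains, $DR=\1$, is implied by the conclusion in
the following sense.

\begin{proposition}
Fix $\uZ\in\R^K$ and $A\in\R^{K\times K}$. Assume that
$DA\nabla_{\uZ}\cC=\nabla_{\ux}\cC$ holds at $\uZ$ for every choice of the
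target vector in $\R^{QN}$. Then $R:=AD^T$ satisfies $DR=\1$, and
$A\nabla_{\uZ}\cC=RR^T\nabla_{\uZ}\cC$.
\end{proposition}

\begin{proof}
As the target varies, $\nabla_{\ux}\cC$ takes every value in $\R^{QN}$. Hence
the assumption and \eqref{eq-chain} give $DR=DAD^T=\1$. By \eqref{eq-RRD},
$RR^TD^T=AD^T$, and we apply both sides to $\nabla_{\ux}\cC$.
\end{proof}

Thus, Theorem \ref{thm-main} covers every flow
$\partial_s\uZ=-A[\uZ]\nabla_{\uZ}\cC$ whose preconditioner is independent of
the target and induces \eqref{eq-output} for all targets.

\section{Rank loss and the underparametrized case}
\label{sec-rankloss}

If $\rank(D)<QN$, then $D$ has no right inverse. However, the first equality in
\eqref{eq-proof} holds for every $R$, and it yields the constrained output flow
found in \cite[Theorems 4.1 and 5.1]{che} and \cite{cheewa}.

\begin{proposition}
Let $K$ and $\rank(D)$ be arbitrary, and assume that $\cP:=DR$ is an
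orthoprojector at each point of $U$. Then every solution $\uZ(s)\in U$ of
\eqref{eq-flow} satisfies
\begin{equation}
  \partial_s\ux(s)=-\cP[\uZ(s)]\,\nabla_{\ux}\cC[\ux(s)]\,.
\end{equation}
\end{proposition}

\begin{proof}
In the first equality of \eqref{eq-proof}, $(DR)(DR)^T=\cP\cP^T=\cP$.
\end{proof}

This applies to $R=D^+$, for which $\cP$ projects onto $\ran(D)$. If
$\rank(D)=K\leq QN$, then $D^+=(D^TD)^{-1}D^T$ and $RR^T=(D^TD)^{-1}$, so
\eqref{eq-flow} is the underparametrized flow of \cite{che}. If in addition
$K=QN$, then $R=D^{-1}$, and we are again in the situation of Theorem
\ref{thm-main}.

\end{document}
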